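# Set-valued Brezis pseudomonotone operators and the limits of the bifunction approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bianchi, Kassay and Pini asked whether the representative bifunction $G_T$ of a set-valued Brezis pseudomonotone operator $T$ is Brezis pseudomonotone. We show that it need not be, and we determine the domains on which another bifunction can take its place. We consider bounded operators with convex weak\* compact values on a closed convex subset $C$ of a real Banach space. The answer is positive for all of them if and only if weakly convergent sequences in $C$ converge strongly. Each of them has a Brezis pseudomonotone bifunction with the same solutions on every convex subset if and only if $C$ has a diagonal property, which in reflexive spaces is weak local compactness. In particular, on an infinite dimensional Hilbert space some operators have no such bifunction. On weakly compact sets, our construction removes condition $S_+$ from the penalty method for set-valued quasi variational inequalities.

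**Key words**: Brezis pseudomonotonicity; representative bifunction; set-valued quasi variational inequality; condition $S_+$; weak local compactness.

**MSC**: Primary: 47H05 Secondary: 49J40; 49J53

## 1 Introduction

Let $C$ be a nonempty, closed and convex subset of a real Banach space $X$, and let $f:C\times C\to\mathbb R$. For a convex set $K\subseteq C$, the equilibrium problem $EP(f,K)$ asks for a point $\overline x\in K$ with

$$f(\overline x,y)\ge 0,\quad\forall y\in K.$$

Its basic existence theorems are those of Fan [8] and of Brezis, Nirenberg and Stampacchia [6]. Much of its appeal comes from the number of problems that can be written in this form (see [4]). An operator $T:C\rightrightarrows X^*$ enters the theory through its *representative bifunction*

$$G_T(x,y)=\sup_{x^*\in T(x)}\langle x^*,y-x\rangle ,$$

and $EP(G_T,K)$ is the set-valued variational inequality $VI(T,K)$. If $K$ is replaced by $\Phi(\overline x)$, for a convex-valued map $\Phi:C\rightrightarrows C$, one obtains the quasi equilibrium problem $QEP(f,\Phi)$ and the quasi variational inequality $QVI(T,\Phi)$.

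In infinite dimensions a standard hypothesis is Brezis pseudomonotonicity (B-pseudomonotonicity, for short). It has one version for operators ([5], [7]) and one for bifunctions ([9]). Kanzow and Steck [11] used the first to solve single-valued quasi variational inequalities. Bianchi, Kassay and Pini [2] used the second to extend a penalty technique of Konnov [13] to Banach spaces.

For single-valued $T$ the two versions agree under the passage from $T$ to $G_T$. For set-valued $T$ with weakly compact values, B-pseudomonotonicity passes from $G_T$ to $T$ ([2], Proposition 6). The converse is posed as an open question in Section 5 of [2]. We know of two partial results: $G_T$ satisfies the weaker condition used in [6] (see [1]), and it is B-pseudomonotone if $X$ is reflexive and $T$ is bounded, convex-valued, strongly-weakly closed and of type $S_+$ ([2], Proposition 7). Accordingly, the results of [2] on $QVI(T,\Phi)$ assume condition $S_+$, which is also central in the later paper [3]. The closest negative result that we know is due to Steck [16]: for a single-valued B-pseudomonotone $T$, the function $G_T(\cdot,y)$ need not be weakly sequentially upper semicontinuous.

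The question has a negative answer, already for the subdifferential of the distance from the unit ball of $\ell^2$. This leaves a more substantial problem. Nothing forces the choice of $G_T$, and the theory of B-pseudomonotone bifunctions might still cover the set-valued operators through some other bifunction with the same solutions. We solve both problems on every closed convex domain, for bounded B-pseudomonotone operators with nonempty convex weak\* compact values.

- $G_T$ is B-pseudomonotone for every such $T$ if and only if weak and strong convergence of sequences coincide in $C$. For a given $T$, condition $S_+$ is necessary and sufficient for $G_{T+\partial\varphi}$ to be B-pseudomonotone for all convex Lipschitz $\varphi$.
- Every such $T$ has a B-pseudomonotone bifunction with the same solutions on all convex subsets if and only if iterated weak sequential limits in $C$ are limits of diagonal sequences. When this property fails, there is a $T$ for which no bifunction with the basic properties required in [2] even has its solutions, on every segment, among those of $T$.

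Section 2 collects the definitions and discusses the diagonal property. Section 3 concerns $G_T$ itself, and includes a complete answer for convex integral functionals of the gradient of a scalar function. In Section 4 we construct the operators that cannot be represented. Section 5 contains the converse, the resulting characterization (Theorem 4), and an application to quasi variational inequalities on weakly compact sets.

## 2 Preliminaries on B-pseudomonotone operators and bifunctions

Throughout, $X$ is a real Banach space and $C\subseteq X$ is nonempty, closed and convex.

**Definition 1.** A bifunction $f:C\times C\to\mathbb R$ is *B-pseudomonotone* if $x_n\rightharpoonup x$ in $C$ and $\liminf_n f(x_n,x)\ge0$ imply $\limsup_n f(x_n,y)\le f(x,y)$ for all $y\in C$. We call $f$ *admissible* if, in addition, for all $x,y\in C$:

i. $f(x,x)=0$ and $f(x,\cdot)$ is convex;

ii. $f(\cdot,y)$ is upper semicontinuous on $C\cap Z$ for each finite dimensional subspace $Z$.

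The existence theorems for $QEP(f,\Phi)$ in [2] concern admissible bifunctions which also satisfy

$$|f(x,y)-f(x,y')|\le h(x)\|y-y'\|,\quad\forall x,y,y'\in C,\tag{1}$$

with $h$ positive and bounded on bounded sets.

We denote by $\mathcal B(C)$ the class of operators $T:C\rightrightarrows X^*$ which have nonempty, convex and weak\* compact values, are bounded on bounded sets, and are B-pseudomonotone. Since the supremum in $G_T$ is attained, the last property reads as follows: if $x_n\rightharpoonup x$ in $C$, $x_n^*\in T(x_n)$ and

$$\liminf_n\langle x_n^*,x-x_n\rangle\ge0,\tag{2}$$

then $\limsup_n\langle x_n^*,y-x_n\rangle\le G_T(x,y)$ for all $y\in C$. The operator is *of type $S_+$* if the same premises imply $x_n\to x$.

The following facts are standard (cf. [7]). We include the proof because $X$ need not be reflexive.

**Lemma 1.** Let $T\in\mathcal B(C)$ and $x_n\rightharpoonup x$ in $C$. Then:

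i. $\limsup_n G_T(x_n,x)\le0$;

ii. if $x_n\to x$, then $\limsup_n G_T(x_n,y)\le G_T(x,y)$ for all $y\in C$.

Moreover, $\mathcal B(C)$ is closed under sums, and it contains $\partial\varphi$ for every convex $\varphi:X\to\mathbb R$ which is Lipschitz on bounded sets.

*Proof.* If i. fails, then $\langle x_n^*,x-x_n\rangle\ge c>0$ along a subsequence, with $x_n^*\in T(x_n)$. B-pseudomonotonicity with $y=x$ gives $c\le0$, a contradiction. For ii., let $x_n^*$ attain $G_T(x_n,y)$. This sequence is bounded, so (2) holds and the assertion follows.

If (2) holds for a sum of two operators, then by i. it holds for each summand. This gives the statement on sums.

Finally, let $x_n^*\in\partial\varphi(x_n)$ satisfy (2), and put $y_t=x+t(y-x)$ for $t\in(0,1]$. Then

$$t\langle x_n^*,y-x_n\rangle\le\varphi(y_t)-\varphi(x_n)-(1-t)\langle x_n^*,x-x_n\rangle .$$

By weak lower semicontinuity, $\limsup_n\langle x_n^*,y-x_n\rangle\le(\varphi(y_t)-\varphi(x))/t$. As $t\downarrow0$, the right-hand side tends to $\varphi'(x;y-x)=G_{\partial\varphi}(x,y)$. □

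By ii., for $T\in\mathcal B(C)$ the bifunction $G_T$ is admissible as soon as it is B-pseudomonotone.

We compare operators and bifunctions through their solutions only. A related equivalence between Karamardian pseudomonotone operators appears in [10].

**Definition 2.** A bifunction $f$ is *subordinate* to $T$ if, for every segment $K=[a,b]\subseteq C$, each solution of $EP(f,K)$ solves $VI(T,K)$. It is *equivalent* to $T$ if the two problems have the same solutions on every segment.

A point $x$ solves either problem on a convex set $K$ if and only if it does so on $[x,y]$ for every $y\in K$. Hence $f$ is equivalent to $T$ exactly when $QEP(f,\Phi)$ and $QVI(T,\Phi)$ have the same solutions for every $\Phi$ with closed convex values. Subordination is the inclusion needed to transfer existence theorems from $f$ to $T$.

Given an array $\{x_n^j\}$, we call $\{x_n^j\}_n$ its $j$-th *row*. A *diagonal sequence* is a sequence $\{x^{j_k}_{n_k}\}_k$ with $j_1<j_2<\cdots$.

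**Definition 3.** The set $C$ is a *Schur set* if every weakly convergent sequence in $C$ converges strongly. It has the *diagonal property* if:

**(D)** whenever $x_n^j,x^j,x\in C$, $x_n^j\rightharpoonup x^j$ for every $j$, and $x^j\rightharpoonup x$, some diagonal sequence converges weakly to $x$.

Conditions of this kind are classical in the theory of sequential convergence. The failure of **(D)** in $\ell^2$ goes back to von Neumann.

**Proposition 1.** i. Schur sets and weakly locally compact sets satisfy **(D)**.

ii. If $X$ is reflexive, then $C$ satisfies **(D)** if and only if it is weakly locally compact.

iii. The whole space $X$ satisfies **(D)** if and only if it has the Schur property.

*Proof.* i. In a Schur set, choose $n_j$ with $\|x^j_{n_j}-x^j\|\le1/j$. Suppose instead that $x$ has a weakly compact neighbourhood $V$ in $C$, and let $Y$ be the closed span of the array. After discarding finitely many rows, and finitely many terms of each remaining row, all the points lie in $V\cap Y$. This is a weakly compact subset of a separable space, so it is weakly metrizable, and **(D)** follows.

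ii. Suppose that $x\in C$ has no weakly compact neighbourhood. Then every convex weak neighbourhood of $x$ in $C$ is unbounded, and therefore meets $S_j=\{z\in C:\|z-x\|=j\}$ for every $j$. A point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set ([14], Section 2.8). So there are rows $x_n^j\rightharpoonup x$ with $x_n^j\in S_j$, and all diagonal sequences are unbounded.

iii. If $e_n\rightharpoonup0$ and $\|e_n\|=1$, the array $x_n^j=je_n$ violates **(D)**. The converse follows from i. □

**Remark 1.** The last argument also applies to the positive cones of $\ell^2$ and $H_0^1(\Omega)$. Without reflexivity, **(D)** can fail on bounded sets. In the unit ball of $L^1(0,1)$ take $x_n^j=j\,\mathbf 1_{(0,1/j)}\,r_n$, where $r_n$ are the Rademacher functions. The rows are weakly null, but no diagonal sequence is uniformly integrable.

## 3 B-pseudomonotonicity of the representative bifunction

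We begin by answering the question of [2].

**Example 1.** Let $e_0,e_1,\dots$ be the standard basis of $X=C=\ell^2$, and let $T=\partial\varphi$ with $\varphi(x)=\max\{0,\|x\|-1\}$. By Lemma 1, $T\in\mathcal B(C)$. Put $x=\frac35e_0$ and $x_n=x+\frac45e_n$ for $n\ge1$. Then $x_n\rightharpoonup x$, $T(x)=\{0\}$ and $T(x_n)=[0,x_n]$. Therefore

$$G_T(x_n,x)=0,\qquad G_T(x_n,2e_0)=\tfrac15>0=G_T(x,2e_0),$$

and $G_T$ is not B-pseudomonotone.

The reason is that $G_T(x_n,x)$ and $G_T(x_n,y)$ are attained at different elements of $T(x_n)$. A convex perturbation produces the same effect for any operator that is not of type $S_+$. Thus the hypothesis of Proposition 7 in [2] is the weakest sufficient condition on $T\in\mathcal B(C)$ that is stable under such perturbations.

**Theorem 1.** For $T\in\mathcal B(C)$ the following are equivalent:

i. $T$ is of type $S_+$;

ii. $G_{T+S}$ is B-pseudomonotone for every $S\in\mathcal B(C)$;

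iii. $G_{T+\partial\varphi}$ is B-pseudomonotone for every convex Lipschitz $\varphi:X\to\mathbb R$.

*Proof.* Assume i., and let $x_n\rightharpoonup x$ with $\liminf_n G_{T+S}(x_n,x)\ge0$. Since $G_{T+S}=G_T+G_S$, Lemma 1 i. applied to $S$ gives $\liminf_n G_T(x_n,x)\ge0$. Hence $x_n\to x$, and ii. follows from Lemma 1 ii. Clearly ii. implies iii.

Suppose that i. fails. After a translation and a passage to a subsequence, we have $x_n\rightharpoonup0$ in $C$, $\|x_n\|\ge\delta>0$ and $\liminf_n G_T(x_n,0)\ge0$. Fix $y\in C\setminus\{0\}$ and $w\in X^*$ with $\langle w,y\rangle=1$.

For every finite dimensional subspace $Z$ we have $\liminf_n\operatorname{dist}(x_n,Z)\ge\delta/2$. Indeed, suppose that $\|x_n-z_n\|\le d$ along a subsequence, with $z_n\in Z$. We may assume $z_n\to z$. Then $x_n-z_n\rightharpoonup-z$, so $\|z\|\le d$ and $\delta\le2d$.

We can therefore select inductively a subsequence, still denoted by $\{x_n\}$, and functionals $u_n^*$ as follows. First choose $x_n$ with

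$$|\langle w,x_n\rangle|\le\tfrac18,\qquad|\langle u_i^*,x_n\rangle|\le\tfrac12\ \ (i<n),\qquad\operatorname{dist}(x_n,Z_n)\ge\tfrac\delta3,$$

where $Z_n=\operatorname{span}\{y,x_1,\dots,x_{n-1}\}$. Then choose $u_n^*$ vanishing on $Z_n$, with $\langle u_n^*,x_n\rangle=1$ and $\|u_n^*\|\le3/\delta$.

The affine functions $\psi_n(z)=\langle u_n^*+2w,z-x_n\rangle$ have a common Lipschitz constant, and

$$\psi_n(x_m)\le0\ \ \forall m,\qquad\psi_n(0)\le-\tfrac34,\qquad\psi_n(y)\ge\tfrac34 .$$

For $M>0$ put $\varphi=M\max\{0,\sup_n\psi_n\}$. This function is convex and Lipschitz, and it vanishes near $0$ and at every $x_n$. Hence $\partial\varphi(0)=\{0\}$, while $\partial\varphi(x_n)$ contains both $0$ and $M(u_n^*+2w)$. It follows that $\liminf_n G_{T+\partial\varphi}(x_n,0)\ge0$ and

$$G_{T+\partial\varphi}(x_n,y)\ge G_T(x_n,y)+\tfrac34M,\qquad G_{T+\partial\varphi}(0,y)=G_T(0,y).$$

The sequence $G_T(x_n,y)$ is bounded, so iii. fails for large $M$. □

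**Corollary 1.** The bifunction $G_T$ is B-pseudomonotone for every $T\in\mathcal B(C)$ if and only if $C$ is a Schur set. Otherwise there is a counterexample $T=\partial\varphi$ with $\varphi$ convex and Lipschitz.

*Proof.* Apply Theorem 1 to the zero operator, which is of type $S_+$ exactly when $C$ is a Schur set. □

For $T=\partial\varphi$, B-pseudomonotonicity of $G_T$ is the property of the directional derivative used to define pseudomonotone functionals in the theory of hemivariational inequalities (see [15]). For integral functionals it can be read off from the integrand.

**Theorem 2.** Let $\Omega\subset\mathbb R^N$ be nonempty, open and bounded, let $1<p<\infty$, and let $g:\mathbb R^N\to\mathbb R$ be convex with $|g(\xi)|\le c(1+|\xi|^p)$. On $X=C=W_0^{1,p}(\Omega)$ let $T=\partial I$, where $I(u)=\int_\Omega g(\nabla u)$. Then $G_T$ is B-pseudomonotone if and only if any two of the sets $\partial g(\xi)$, $\xi\in\mathbb R^N$, are either equal or disjoint.

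*Proof.* The growth condition gives $|g'(\xi;e)|\le c_1(1+|\xi|^{p-1})|e|$. Hence $T\in\mathcal B(C)$ and, by dominated convergence,

$$G_T(u,v)=\int_\Omega g'(\nabla u;\nabla v-\nabla u).$$

*Sufficiency.* Let $u_n\rightharpoonup u$ with $\liminf_n G_T(u_n,u)\ge0$, and fix $v$. We may assume that $G_T(u_n,v)$ converges. Put $\xi_n=\nabla u_n$, $\xi=\nabla u$ and $d=\nabla v-\xi$. Let $\eta\in L^{p'}$ be the least norm selection of $\partial g(\xi)$.

Since $G_T(u_n,u)\le I(u)-I(u_n)$, we have $\limsup_n I(u_n)\le I(u)$. Therefore the nonnegative functions $g(\xi_n)-g(\xi)-\eta\cdot(\xi_n-\xi)$ tend to $0$ in $L^1$, and almost everywhere along a subsequence. Thus, for almost every $\omega$, each cluster point $\lambda\in\mathbb R^N$ of $\{\xi_n(\omega)\}$ satisfies $\eta(\omega)\in\partial g(\lambda)$. By assumption, $\partial g(\lambda)=\partial g(\xi(\omega))$.

Put $R_n=\big(g'(\xi_n;d)-g'(\xi;d)\big)_+$ and, for fixed $M>0$, $E_n=\{|\xi_n|\le M\}$. As $g'(\cdot\,;e)$ is upper semicontinuous, $\mathbf 1_{E_n}R_n\to0$ almost everywhere, and in $L^1$ by dominated convergence. By Hölder's and Chebyshev's inequalities,

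$$\int_{\Omega\setminus E_n}R_n\le c_2\|d\,\mathbf 1_{\Omega\setminus E_n}\|_{L^p},\qquad|\Omega\setminus E_n|\le c_2M^{-p},$$

with $c_2$ independent of $n$ and $M$. Letting $n\to\infty$ and then $M\to\infty$, we get $\int_\Omega R_n\to0$. The sublinearity of $g'(\xi_n;\cdot)$ gives

$$G_T(u_n,v)\le G_T(u,v)+\int_\Omega R_n+G_T(u_n,u),$$

and we conclude by Lemma 1 i.

*Necessity.* Let $\eta\in\partial g(\xi_0)\cap\partial g(\xi_1)$ with $\partial g(\xi_0)\ne\partial g(\xi_1)$. Subtracting a linear function from $g$ does not change $I$, so we may assume $\eta=0$. Then $g$ is constant on $[\xi_0,\xi_1]$. Put $m=(\xi_0+\xi_1)/2$ and $b=(\xi_1-\xi_0)/2$. Every element of $\partial g(m)$ is orthogonal to $b$, and hence belongs to $\partial g(\xi_0)\cap\partial g(\xi_1)$. Consequently

$$\Delta(e)=\tfrac12g'(\xi_0;e)+\tfrac12g'(\xi_1;e)-g'(m;e)$$

is nonnegative for all $e$ and positive for some $e$.

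Fix an open ball $B$ with closure in $\Omega$. Choose $u\in C_c^\infty(\Omega)$ with $\nabla u=m$ on $B$, and $\psi\in C_c^\infty(B)$ with $\int_B\Delta(\nabla\psi)>0$. We use the usual laminates

$$u_n(\omega)=u(\omega)+\min\Big\{\tfrac1n\operatorname{dist}(n\,b\cdot\omega,2\mathbb Z),\ \operatorname{dist}(\omega,\mathbb R^N\setminus B)\Big\}.$$

Their gradients are uniformly bounded, $u_n\rightharpoonup u$, and $u_n=u$ outside $B$. In $B$, outside a boundary layer of width $1/n$, $\nabla u_n$ takes the values $\xi_0$ and $\xi_1$ on sets whose indicators converge weak\* to $1/2$. There $g'(\nabla u_n;m-\nabla u_n)=0$, so $G_T(u_n,u)\to0$.

For $v=u+\lambda\psi$ with $\lambda>0$, sublinearity yields

$$G_T(u_n,v)-G_T(u,v)\ge\lambda\int_B\big(g'(\nabla u_n;\nabla\psi)-g'(m;\nabla\psi)\big)-c_3,$$

with $c_3$ independent of $n$ and $\lambda$. The right-hand side tends to $\lambda\int_B\Delta(\nabla\psi)-c_3$, which is positive for large $\lambda$. □

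**Remark 2.** Take $p=2$. The criterion fails for $g(\xi)=|\xi|$. It also fails for the coercive optimal design integrand of Kohn and Strang [12], equal to $2|\xi|$ for $|\xi|\le1$ and to $1+|\xi|^2$ otherwise. It holds for $g(\xi)=|\xi\cdot e_1|+(\xi\cdot e_1)^2$, although for $N\ge2$ the corresponding operator is neither single-valued nor of type $S_+$.

## 4 Operators without an equivalent B-pseudomonotone bifunction

The counterexamples of Corollary 1 and Theorem 2 can be repaired, because $\partial\varphi$ is equivalent to the admissible bifunction $\varphi(y)-\varphi(x)$. We now show that no repair is possible in general if **(D)** fails. The construction also applies, with a single row, to every set that is not a Schur set.

**Lemma 2.** Suppose either that $C$ fails **(D)** and $J=\mathbb N$, or that $C$ is not a Schur set and $J=\{1\}$. After a translation of $C$, there exist $v\in X$ and $w\in X^*$ with $\pm v\in C$ and $\langle w,v\rangle=1$, and points $z_n^j,z^j\in C\cap\ker w$ ($j\in J$, $n\in\mathbb N$), such that:

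i. $z_n^j\rightharpoonup z^j$ and $\delta_j=\inf_n\|z_n^j-z^j\|>0$ for every $j\in J$;

ii. the points $z_n^j$ are pairwise distinct and different from $0$;

iii. if $J=\{1\}$, then $z^1=0$; if $J=\mathbb N$, then $z^j\rightharpoonup0$ and no diagonal sequence converges weakly.

*Proof.* Let $J=\mathbb N$, and let $x_n^j\rightharpoonup x^j\rightharpoonup x$ violate **(D)**. Pick a point of $C$ different from $x$, and translate so that this point is $v$ and $x=-v$. Choose $w$ with $\langle w,v\rangle=1$, and set

$$\tau(z)=\langle w,z-x\rangle,\qquad\Psi(z)=\frac{z+v-\tau(z)v}{2+|\tau(z)|}.$$

The point $\Psi(z)$ is a convex combination of $z$, $v$ and $-v$. So $\Psi$ maps $C$ into $C\cap\ker w$. It is weakly sequentially continuous, $\Psi(x)=0$, and

$$z-x=(2+|\tau(z)|)\Psi(z)+\tau(z)v.\tag{3}$$

Put $z_n^j=\Psi(x_n^j)$ and $z^j=\Psi(x^j)$. Let $\{y_i^*\}\subset X^*$ be a sequence separating the points of the closed span $Y$ of these vectors. Discarding finitely many terms of each row, we may assume

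$$|\tau(x_n^j)-\tau(x^j)|\le1/j,\qquad|\langle y_i^*,z_n^j-z^j\rangle|\le1/j\quad(i\le j).$$

Suppose that a diagonal sequence of $\{z_n^j\}$ converges weakly. Its limit lies in $Y$ and is annihilated by every $y_i^*$, so it is $0$. By (3), the corresponding diagonal sequence of $\{x_n^j\}$ converges weakly to $x$, a contradiction. This proves iii.

In particular, $\liminf_n\|z_n^j-z^j\|=0$ for only finitely many $j$. Deleting these rows, and finitely many terms of the others, gives i. Each row now takes any given value only finitely often. Selecting subsequences of the rows one term at a time, and avoiding $0$ and the terms already selected, gives ii.

If $J=\{1\}$, take $x_n\rightharpoonup x$ without strong convergence, and define $\Psi$ in the same way. By (3), $\Psi(x_n)$ converges to $0$ weakly but not strongly, so a subsequence has the required properties. □

We now define the operator. By i. and iii., the set of the points $z_n^j$ has no strong accumulation point. Hence there are radii

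$$0<r_n^j\le\min\{\delta_j/4,\,1/j\}$$

such that the closed balls $B_n^j$ with centre $z_n^j$ and radius $r_n^j$ are pairwise disjoint and do not contain $0$. Put

$$\varepsilon_0=\frac1{2\|v\|},\qquad\varepsilon_j=\frac1{2j\,(\|v\|+\sup_n\|z_n^j\|)},\qquad\beta_n^j(z)=\Big(1-\frac{\|z-z_n^j\|}{r_n^j}\Big)_+,$$

$$\beta=\sum_{j,n}\beta_n^j,\qquad\eta=\varepsilon_0-\sum_{j,n}(\varepsilon_0-\varepsilon_j)\beta_n^j .$$

At each point at most one term of these sums is nonzero. Let $c_1,c_2,\dots$ list all the points $z_n^j$ and $z^j$, and consider the convex $1$-Lipschitz function

$$\theta(z)=\sum_m2^{-m}\big(\|z-c_m\|-\|c_m\|\big).$$

Finally, let $\sigma(t)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $t<0$, $t=0$ or $t>0$, and define

$$T(z)=\Big\{-w+s\big(2\beta(z)w+\eta(z)u^*\big):\ s\in\sigma(\langle w,z\rangle),\ u^*\in\partial\theta(z)\Big\}.\tag{4}$$

Thus $T$ equals $-w$ on one side of $\ker w$, while on the other side it is close to $w$ near the points $z_n^j$. On the hyperplane the jump is filled in by convexity, as in Filippov's regularization.

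**Proposition 2.** The operator (4) belongs to $\mathcal B(C)$, and $0$ does not solve $VI(T,[0,v])$.

*Proof.* Since $\beta(0)=0$ and $\eta(0)=\varepsilon_0$, we have $G_T(0,v)\le-1+\varepsilon_0\|v\|<0$. The values of $T$ are nonempty, convex, weak\* compact and uniformly bounded. It remains to prove B-pseudomonotonicity.

Let $x_k\rightharpoonup x$ in $C$, let

$$x_k^*=-w+s_k\big(2\beta(x_k)w+\eta(x_k)u_k^*\big)\in T(x_k)$$

satisfy (2), and fix $y\in C$. Passing to a subsequence, we may assume that $\langle x_k^*,y-x_k\rangle$ converges to its upper limit and that $s_k\to s$. Then $s\in\sigma(\langle w,x\rangle)$. If $s=0$, then $x_k^*\to-w\in T(x)$ strongly, and we are done. So let $s>0$.

The sequence $\{x_k\}$ meets the balls of only finitely many rows. Otherwise $r_n^j\le1/j$ would produce a weakly convergent diagonal sequence. Hence $\inf_k\eta(x_k)>0$. Since $\langle w,x-x_k\rangle\to0$, condition (2) gives

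$$\liminf_k\langle u_k^*,x-x_k\rangle\ge0,\tag{5}$$

and so $\limsup_k\theta(x_k)\le\theta(x)$. For each $m$, both $2^{-m}\|\cdot-c_m\|$ and $\theta-2^{-m}\|\cdot-c_m\|$ are weakly lower semicontinuous. Therefore

$$\|x_k-c_m\|\to\|x-c_m\|,\quad\forall m.\tag{6}$$

It follows that $\{x_k\}$ meets only finitely many balls. If not, a subsequence would satisfy $x_k\in B^j_{n_k}$ with $j$ fixed and $n_k\to\infty$. Then $x_k-z^j_{n_k}\rightharpoonup x-z^j$ gives $\|x-z^j\|\le\delta_j/4$, whereas $\|x_k-z^j\|\ge3\delta_j/4$. This contradicts (6).

So only finitely many of the functions $\beta_n^j$ are nonzero somewhere on $\{x_k\}\cup\{x\}$. By (6), $\beta(x_k)\to\beta(x)$ and $\eta(x_k)\to\eta(x)$. Using (5) and the B-pseudomonotonicity of $\partial\theta$, we obtain

$$\lim_k\langle x_k^*,y-x_k\rangle\le(2s\beta(x)-1)\langle w,y-x\rangle+s\,\eta(x)\,G_{\partial\theta}(x,y)\le G_T(x,y).\qquad\square$$

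**Theorem 3.** i. If $C$ fails **(D)**, there exists $T\in\mathcal B(C)$ such that no B-pseudomonotone bifunction is equivalent to $T$, and no admissible bifunction is subordinate to $T$.

ii. If $C$ is not a Schur set, there exists $T\in\mathcal B(C)$ such that no B-pseudomonotone bifunction of the form $G_S$, with $S\in\mathcal B(C)$, is subordinate to $T$.

*Proof.* Let $T$ be given by (4), with $J=\mathbb N$ in case i. and $J=\{1\}$ in case ii. Suppose that $f$ is B-pseudomonotone, and is either equivalent to $T$, or admissible and subordinate to $T$. We claim that

$$f(z,y)\ge0,\quad\forall z,y\in C\cap\ker w,\tag{7}$$

$$f(z_n^j,tv)\ge0,\quad\forall n\in\mathbb N,\ \forall j\in J,\ \forall t\in[1/j,1].\tag{8}$$

For $n,j,t$ as in (8), put

$$\gamma(z)=(2\beta(z)-1)\langle w,tv-z\rangle-\eta(z)\|tv-z\|.$$

This function is continuous on $B_n^j$, and $\gamma(z_n^j)\ge t-\frac1{2j}>0$. Every $z^*\in T(z)$ corresponding to $s=1$ satisfies $\langle z^*,tv-z\rangle\ge\gamma(z)$.

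Suppose first that $f$ is equivalent to $T$. If $G_T(z,y)\ge0$, then $z$ solves $VI(T,[z,y])$, and so $f(z,y)\ge0$. Now (7) holds because $-w\in T(z)$ for $z\in C\cap\ker w$, and (8) holds because $G_T(z_n^j,tv)\ge\gamma(z_n^j)$.

Suppose next that $f$ is admissible and subordinate to $T$. We use the following observation.

$(*)$ *Let $y\in C$ and let $U$ be relatively open in $C$. If $\langle z^*,y-z\rangle>0$ for all $z\in U$ and $z^*\in T(z)$, then $f(z,y)\ge0$ for all $z\in U$.*

Indeed, fix $z\in U$ and choose $\lambda\in(0,1)$ with $K=[z,z+\lambda(y-z)]\subset U$. If $z'\in K\setminus\{z\}$, then $z-z'$ is a negative multiple of $y-z'$, so $G_T(z',z)<0$. Thus only $z$ can solve $VI(T,K)$. On the compact segment $K$, the bifunction $f$ is upper semicontinuous in the first variable, convex in the second and zero on the diagonal. By Fan's inequality [8], $EP(f,K)$ has a solution, and by subordination this solution is $z$. Hence $0\le f(z,z+\lambda(y-z))\le\lambda f(z,y)$.

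To prove (7), let $\epsilon\in(0,1)$ and $y_\epsilon=(1-\epsilon)y-\epsilon v$. On $U=\{z'\in C:-\epsilon<\langle w,z'\rangle<0\}$ we have $T=\{-w\}$, so $(*)$ applies to $U$ and $y_\epsilon$. It gives $f((1-s)z-sv,y_\epsilon)\ge0$ for $0<s<\epsilon$. Letting $s\downarrow0$, and using upper semicontinuity on segments and convexity, we get

$$0\le f(z,y_\epsilon)\le(1-\epsilon)f(z,y)+\epsilon f(z,-v).$$

Now let $\epsilon\downarrow0$.

To prove (8), apply $(*)$ to $y=tv$ and

$$U=\{z\in C\cap\operatorname{int}B_n^j:\ \langle w,z\rangle>0,\ \gamma(z)>0\}.$$

This set contains $(1-s)z_n^j+sv$ for small $s>0$, and (8) follows as $s\downarrow0$. The claim is proved.

By (7), $f(z_n^j,z^j)\ge0$ for all $n$. B-pseudomonotonicity and (8) then give

$$f(z^j,tv)\ge0,\quad\forall j\in J,\ \forall t\in[1/j,1].\tag{9}$$

In case i. we have $z^j\rightharpoonup0$, and $f(z^j,0)\ge0$ by (7). A second application of B-pseudomonotonicity turns (9) into $f(0,tv)\ge0$ for all $t\in(0,1]$. Also $f(0,0)\ge0$, by (7). In case ii., with $f=G_S$, (9) gives $f(0,tv)=tf(0,v)\ge0$ for $t\in[0,1]$.

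In both cases $0$ solves $EP(f,[0,v])$, and hence $VI(T,[0,v])$. This contradicts Proposition 2. □

On a separable Hilbert space there is a more explicit example, whose values are points or segments.

**Example 2.** Let $X=C=\mathbb R\times\ell^2$ and $v=w=(1,0)$. Define

$$A(a,u)=\Big(a+\frac{\|u\|^2-1}{\|u\|^2+1},\ \frac{u}{(1+\|u\|^2)^2}\Big),\qquad T(a,u)=\{-(1-s)w+sA(a,u):s\in\sigma(a)\}.$$

The map $A$ is continuous and bounded on bounded sets. If $x_k=(a_k,u_k)\rightharpoonup x=(a,u)$, then

$$\langle A(x_k),x_k-x\rangle=\frac{\|u_k-u\|^2}{(1+\|u_k\|^2)^2}+o(1).$$

So if (2) holds and $s_k\to s$, then either $s=0$ or $x_k\to x$. In both cases $x_k^*$ converges strongly to an element of $T(x)$. Hence $T\in\mathcal B(C)$.

We have $T(0)=\{-w\}$. For $z_n^j=(0,je_n)$ and fixed $t>0$,

$$\langle A(z_n^j),tv-z_n^j\rangle=t\,\frac{j^2-1}{j^2+1}-\frac{j^2}{(1+j^2)^2}>0\quad\text{for large }j.$$

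The proof of Theorem 3 i. now applies with $z^j=0$ and $\gamma(z)=\langle A(z),tv-z\rangle$, since (8) and (9) are needed only for large $j$. Thus $T$ has no equivalent B-pseudomonotone bifunction and no subordinate admissible one.

Moreover, $G_T$ satisfies the coercivity condition (C) of [2] with $\mu=\|\cdot\|$: for every $x=(a,u)$ with $\|x\|>1$ there is $z$ with $\|z\|<\|x\|$ and $G_T(x,z)\le0$. Take $z=(0,u)$ if $a<0$, $z=(a,0)$ if $a\ge0$ and $u\ne0$, and $z=(1,0)$ otherwise.

## 5 Equivalent bifunctions and quasi variational inequalities

We now show that the failure of **(D)** is the only obstruction. For a function $\rho:C\to\mathbb R$ which is bounded on bounded sets, consider the sequential upper envelope

$$\widehat\rho(x)=\sup\Big\{\limsup_n\rho(x_n):\ x_n\in C,\ x_n\rightharpoonup x\Big\}\ge\rho(x).$$

**Lemma 3.** If $C$ satisfies **(D)**, then $\widehat\rho$ is finite and weakly sequentially upper semicontinuous.

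*Proof.* Let $x^j\rightharpoonup x$ in $C$, and let $a_j<\widehat\rho(x^j)$ be real numbers with $a_j\to a\in(-\infty,+\infty]$. Choose rows $x_n^j\rightharpoonup x^j$ with $\rho(x_n^j)>a_j$ for all $n$. Some diagonal sequence converges weakly to $x$, and $\rho$ is bounded along it. Hence $a<+\infty$ and $a\le\widehat\rho(x)$. The case $x^j=x$ gives finiteness, and the general case gives upper semicontinuity. □

We apply the envelope to $G_T(\cdot,y)$. It may increase $G_T$, but B-pseudomonotonicity of $T$ prevents any change of first order at the diagonal.

**Proposition 3.** Let $C$ satisfy **(D)**, let $T\in\mathcal B(C)$, and put

$$F_T(x,y)=\sup\Big\{\limsup_nG_T(x_n,y):\ x_n\in C,\ x_n\rightharpoonup x\Big\}.$$

Then $F_T$ is admissible, $F_T(\cdot,y)$ is weakly sequentially upper semicontinuous, and (1) holds with $h$ positive and bounded on weakly compact subsets of $C$. Moreover, $F_T\ge G_T$ and

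$$\lim_{t\downarrow0}\frac{F_T(x,x+t(y-x))}{t}=G_T(x,y),\quad\forall x,y\in C.\tag{10}$$

In particular, $F_T$ is equivalent to $T$.

*Proof.* Constant sequences give $F_T\ge G_T$. By Lemma 3, $F_T$ is finite and weakly sequentially upper semicontinuous in the first variable. Upper limits and suprema preserve convexity, so $F_T(x,\cdot)$ is convex. Lemma 1 i. gives $F_T(x,x)=0$. Thus $F_T$ is admissible.

Put $\rho(x)=1+\sup_{x^*\in T(x)}\|x^*\|$. From $G_T(x_n,y)\le G_T(x_n,y')+\rho(x_n)\|y-y'\|$ we obtain (1) with $h=\widehat\rho$. By Lemma 3 and the Eberlein–Šmulian theorem, $h$ is bounded on weakly compact sets.

Let $d=y-x$. By convexity, the limit $\ell$ in (10) exists and is the infimum of the quotients. Since $F_T\ge G_T$, we have $\ell\ge G_T(x,y)$. Fix $a<\ell$. For each $j$ we have $F_T(x,x+d/j)>a/j$. Using also Lemma 1 i., we find a row $x_n^j\rightharpoonup x$ with

$$G_T(x_n^j,x+d/j)>a/j,\qquad G_T(x_n^j,x)\le1/j^2,\quad\forall n.$$

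Let $u_k=x^{j_k}_{n_k}\rightharpoonup x$ be a diagonal sequence. There exist $u_k^*\in T(u_k)$ such that

$$\frac{a-\langle u_k^*,d\rangle}{j_k}<\langle u_k^*,x-u_k\rangle\le\frac1{j_k^2}.$$

As $\{u_k^*\}$ is bounded, these inequalities give both $\langle u_k^*,x-u_k\rangle\to0$ and $\langle u_k^*,d\rangle>a-1/j_k$. By the B-pseudomonotonicity of $T$,

$$G_T(x,y)\ge\limsup_k\langle u_k^*,y-u_k\rangle=\limsup_k\langle u_k^*,d\rangle\ge a.$$

This proves (10).

On a convex set, every solution for $T$ is a solution for $F_T$ because $F_T\ge G_T$. The converse follows from (10). □

Our main result now follows.

**Theorem 4.** For a nonempty, closed and convex subset $C$ of a real Banach space, the following are equivalent:

i. $C$ satisfies **(D)**;

ii. every $T\in\mathcal B(C)$ is equivalent to an admissible bifunction which is weakly sequentially upper semicontinuous in the first variable and satisfies (1) with $h$ bounded on weakly compact sets;

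iii. every $T\in\mathcal B(C)$ is equivalent to some B-pseudomonotone bifunction;

iv. every $T\in\mathcal B(C)$ has a subordinate admissible bifunction.

If the space is reflexive, these conditions hold if and only if $C$ is weakly locally compact.

*Proof.* By Proposition 3, i. implies ii., and ii. clearly implies iii. and iv. By Theorem 3 i., each of iii. and iv. implies i. The last statement is Proposition 1 ii. □

**Remark 3.** In a reflexive space there are thus exactly three cases.

- If the closed bounded subsets of $C$ are compact, $G_T$ is B-pseudomonotone for every $T\in\mathcal B(C)$.
- If this fails but $C$ is weakly locally compact, as for an infinite dimensional ball, then $F_T$ can always be used. For some $T$, however, no $G_S$ with $S\in\mathcal B(C)$ can.
- If $C$ is not weakly locally compact, as for an infinite dimensional space, some $T\in\mathcal B(C)$ has no equivalent B-pseudomonotone bifunction.

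Proposition 3 also complements the example of Steck [16]. Although $G_T(\cdot,y)$ need not be weakly upper semicontinuous, on a weakly compact set an equivalent bifunction always has this property.

We close with the consequence for the penalty method. Let $\Phi:C\rightrightarrows C$ have nonempty, closed and convex values, and let $P:C\times C\to[0,+\infty)$ satisfy $P(x,y)=0$ exactly when $y\in\Phi(x)$. The hypotheses of [2] on these data are:

**(P)** $P(x,\cdot)$ is convex, $P(\cdot,y)$ is weakly sequentially upper semicontinuous, and $x\mapsto P(x,x)$ is weakly sequentially lower semicontinuous. Moreover, if $x_n\rightharpoonup x$ in $C$ and $y\in\Phi(x)$, there are a subsequence $\{x_{n_k}\}$ and points $y_k\in\Phi(x_{n_k})$ with $y_k\to y$.

**Theorem 5.** (see [2], Theorem 3) Let $C$ be weakly compact, let **(P)** hold, and let $f$ be admissible and satisfy (1) with $h$ bounded. Then for every $k\in\mathbb N$ there exists $x_k\in C$ with

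$$f(x_k,y)+k\big(P(x_k,y)-P(x_k,x_k)\big)\ge0,\quad\forall y\in C,\tag{11}$$

and every weak limit point of such a sequence $\{x_k\}$ solves $QEP(f,\Phi)$.

By Corollary 1, $G_T$ may violate the hypotheses of this theorem. Nevertheless it satisfies the conclusion.

**Corollary 2.** Let $C$ be a nonempty, weakly compact and convex subset of a real Banach space, let **(P)** hold, and let $T\in\mathcal B(C)$. Then (11) with $f=G_T$ is solvable for every $k$, and every weak limit point of a sequence of solutions solves $QVI(T,\Phi)$. In particular, $QVI(T,\Phi)$ is solvable.

*Proof.* By Propositions 1 and 3, Theorem 5 applies to $F_T$, and $QEP(F_T,\Phi)$ has the same solutions as $QVI(T,\Phi)$. It remains to check that (11) has the same solutions for $F_T$ and for $G_T$. One inclusion follows from $F_T\ge G_T$. Conversely, let $x$ solve (11) for $F_T$. By the convexity of $P(x,\cdot)$,

$$0\le F_T(x,x+t(y-x))+kt\big(P(x,y)-P(x,x)\big),\quad\forall y\in C,\ t\in(0,1].$$

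Dividing by $t$ and using (10), we see that $x$ solves (11) for $G_T$. □

Hence, on weakly compact sets, condition $S_+$ in Theorem 5 of [2] can be replaced by B-pseudomonotonicity, and reflexivity is not needed. By Theorem 3, the underlying reduction to a single B-pseudomonotone bifunction on $C\times C$ cannot be carried out for all of $\mathcal B(C)$ on any domain that fails **(D)**.
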